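# Near-Gaussian Fermionic Unitaries are Learnable up to Gaussian Equivalence with Mode-Independent Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-mode fermionic unitary of Gaussian dimension at least $2n-2t$ consists of a $t$-mode unitary, its *core*, placed between two Gaussian unitaries. Known algorithms reach the core by first learning the two Gaussians, at a cost of $\mathrm{poly}(n)$ queries. We show that for parity-preserving unitaries this cost can be avoided.

Our main algorithm makes $\mathrm{poly}(t,k,1/\varepsilon)$ nonadaptive forward queries, runs in time $\mathrm{poly}(n,t,k,1/\varepsilon)$, and prepares $k$ copies of the Choi state of one randomly chosen core, to trace distance $\varepsilon$. It follows that the unitary can be learned up to Gaussians on either side, to diamond distance $\varepsilon$, with $\mathrm{poly}(2^t,1/\varepsilon)$ queries for every $n$.

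We also show that $\mathrm{poly}(\ell,1/\varepsilon)$ queries suffice to test whether a parity-preserving unitary is a Gaussian circuit doped with $\ell$ parity-preserving gates of constant size, or is $\varepsilon$-far from all such circuits in Frobenius distance. This tester is not claimed to be time-efficient. Neither the learner nor this tester can be obtained by treating the unitary as a state: from copies of its Choi state, determining the order of three non-Gaussian gates takes $\Omega(\sqrt n)$ copies.

## 1 Introduction

Many fermionic systems consist of a small interacting region and a very large free environment. Quantum impurity models are the standard example [BG17]. Free evolution is described by Gaussian unitaries, which act as changes of single-particle basis. The features that survive every such change of basis describe the interaction: its strength, the number of modes it involves, and the number of non-Gaussian gates needed to reproduce it.

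Gaussian unitaries can be learned efficiently [ODMZ22, CZ26], as can states prepared with few non-Gaussian gates [MH25]. Iyer [Iye25] and Austin, Morales, and Gorshkov [AMG25] gave learning algorithms for unitaries with few non-Gaussian gates. Iyer defined the *Gaussian dimension* of $U$ as the largest number of orthonormal linear combinations of Majorana operators that remain linear after conjugation by $U$. His compression lemma says that an $n$-mode unitary of Gaussian dimension at least $2n-2t$ factors as
$$U=G_A\,(u\otimes \mathbb 1)\,G_B, \tag{1}$$
where $G_A,G_B$ are Gaussian and $u$ acts on $t$ modes. We call any such $u$ a *core* of $U$. His algorithm learns $G_A$ and $G_B$, undoes them, and runs tomography on $u$, using $\mathrm{poly}(n,2^t,1/\varepsilon)$ queries.

The dependence on $n$ is unavoidable if one wants $G_A$ and $G_B$, which have $\Theta(n^2)$ parameters. The size of the core, however, does not depend on $n$. This raises the question of whether one must learn the environment in order to learn the interaction.

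The only related case we know in the literature is $t=0$, where there is no core to learn. There, Iyer conjectured that Gaussianity can be tested with a number of queries independent of $n$. Four recent works prove this for states [IOPTZ26, YPH+26, WL26, BCWW26], and the conjecture follows by passing to the Choi state [IOPTZ26, Remark 4.10].

We show that for every $t$, the core can be extracted with a number of queries independent of $n$.

### 1.1 Main Results

Throughout, the unknown unitary is *even*, meaning that it commutes with fermionic parity. Our algorithms query $U$ in parallel on entangled inputs and use collective measurements. They need neither $U^\dagger$ nor controlled-$U$. We write $|v\rangle$ for the Choi state of $v$ and assume $1\le t\le n$.

#### Black-Box Compression

Our central result carries out the compression lemma on a black box, with overhead polynomial in $t$.

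**Theorem 1.1.** *There is an algorithm that, given $n,t,k,\varepsilon$ and an even $n$-mode unitary $U$ of Gaussian dimension at least $2n-2t$, makes $\mathrm{poly}(t,k,1/\varepsilon)$ queries and runs in time $\mathrm{poly}(n,t,k,1/\varepsilon)$. For any even core $u$ of $U$, its output is within trace distance $\varepsilon$ of a mixture of states $|v\rangle^{\otimes k}$, where $v=GuG'$ for $t$-mode Gaussian unitaries $G,G'$.*

All $k$ copies share the same $v$. Any Gaussian-invariant question that can be answered from Choi states on $t$ modes can therefore be answered on $n$ modes with only polynomially more queries. For example, the singular values of the correlation matrix of $U$ can be estimated to additive error $\varepsilon$ with $\mathrm{poly}(t,1/\varepsilon)$ queries.

#### Efficient Learning

**Theorem 1.2.** *Given an even $n$-mode unitary $U$ of Gaussian dimension at least $2n-2t$, one can use $\mathrm{poly}(2^t,1/\varepsilon)$ queries and $\mathrm{poly}(n,2^t,1/\varepsilon)$ time to output a $t$-mode unitary $\hat u$ such that, with probability at least $0.99$,*
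$$\min_{G,G'\ \mathrm{Gaussian}} d_\diamond\big(U,\;G(\hat u\otimes\mathbb 1)G'\big)\le\varepsilon .$$

The algorithm does not output $G$ and $G'$. Exponential dependence on $t$ is necessary (Proposition 7.2). As an application, time-$T$ evolution of a constant-size impurity with bounded interaction and bounded bandwidth can be learned in this sense with $\mathrm{poly}(2^T,1/\varepsilon)$ queries, for a bath of any size (Corollary 6.1).

#### Property Testing

The next result needs no promise on the Gaussian dimension. For a set $\mathcal C$ of even $t$-mode unitaries, let $\mathcal C_n$ be the set of even $n$-mode unitaries that have a core in $\mathcal C$. Let $h_{\mathcal C}(\varepsilon)$ be the logarithm of the size of a smallest $\varepsilon$-net of $\mathcal C$ in Frobenius distance.

**Theorem 1.3.** *For every $\mathcal C$, one can decide whether an even unitary lies in $\mathcal C_n$ or is $\varepsilon$-far from $\mathcal C_n$ in Frobenius distance, with success probability $0.9$, using $\mathrm{poly}(t,1/\varepsilon,h_{\mathcal C}(\varepsilon/20))$ queries.*

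*In particular, for constant $\kappa$, the even unitaries built from Gaussians and at most $\ell$ even gates on $\kappa$ modes each are testable with $\mathrm{poly}(\ell,1/\varepsilon)$ queries.*

This tester searches a net, so we bound only its query complexity. One of its ingredients is a time-efficient test for Gaussian dimension at least $2n-s$ that makes $O(s^4/\varepsilon^2)$ queries (Theorem 4.1).

#### Choi States Do Not Suffice

For $t=0$, the unitary problem reduces to a state problem. In general it does not.

**Theorem 1.4.** *There are two even five-mode unitaries, made of the same three gates in opposite orders, whose $n$-mode Gaussian equivalence classes are at Frobenius distance at least $1/\sqrt2$ for every $n\ge5$. Distinguishing the two classes from copies of the Choi state requires $\Omega(\sqrt n)$ copies.*

By Theorem 1.3, $O(1)$ queries distinguish them.

### 1.2 Technical Overview

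We regard an operator as a vector in a Fock space, with each Majorana factor of a monomial counted as one particle. The proof of Theorem 1.1 has four steps.

1. **Cancel the Gaussian part.** A beam splitter between copies of the system commutes with any even Gaussian applied to every copy [Bra05]. Also, reversing the order of all Majorana products inverts a Gaussian, up to phase, and the reversed unitary costs only a forward query. Together these facts give *echo states*, in which all but $2t$ unknown directions are exactly in the vacuum.

2. **Remove the empty directions.** Random dimension reduction [LT26] moves the occupied directions into a small register without identifying them. It applies an unknown *complex* rotation $g\in\mathrm U(2t)$, whereas only real rotations correspond to Gaussian unitaries.

3. **Recover the real structure.** We find observables whose expectations form the matrix $g\Delta g^T$. Here $\Delta$ is real and nearly dominates the non-Gaussianity of $u$ in every direction. A Takagi factorization then makes the rotation nearly real wherever this matters. No eigengap is needed.

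4. **Recover the input side.** Echo states forget the input basis of the core. To restore one, we couple one copy of the system to a uniform combination of many auxiliary copies. Each auxiliary copy then almost always carries at most one Majorana operator, so its state lies in an unknown space of dimension only $2t+1$. A second dimension reduction undoes the core on these copies and leaves its Choi state.

The product of a unitary with its reversal is analogous to the matrix behind Makhlin's invariants of two-qubit gates [Mak02]. Our results also have classical analogues in testing by implicit learning [DLM+07], sample extractors for juntas [CGM11], and dimension-free learning of linear juntas up to rotation [DMN19]. We use the $t=0$ testing theorem only for the soundness of our testers.

### 1.3 Open Questions

The polynomials in Theorems 1.1–1.3 have large degree, and we have not optimized them.

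**Question.** What is the optimal mode-independent query complexity of learning a core?

Our algorithms tolerate only perturbations of $U$ that are inverse polynomial in the number of queries.

**Question.** Can a nearly best $t$-mode core of an arbitrary unitary be found with a number of queries independent of $n$?

## 2 Preliminaries

### 2.1 Quantum Information

Let $\tau$ be the normalized trace, $\langle X,Y\rangle=\tau(X^\dagger Y)$, and $\|X\|_2=\langle X,X\rangle^{1/2}$. The operator norm is $\|X\|$. With this inner product a unitary is a unit vector, which we identify with its Choi state.

The Frobenius distance is $d_F(U,V)=\min_\phi\|U-e^{i\phi}V\|_2$. The diamond distance $d_\diamond(U,V)$ lies between $\min_\phi\|U-e^{i\phi}V\|$ and twice that quantity [HKOT23]. We suppress gate-synthesis errors, which can be made negligible at polynomial cost in time.

**Fact 2.1** (Random dimension reduction [LT26, Section 5]). *For $q\le d$ there is a channel $\mathcal R$ from $(\mathbb C^d)^{\otimes m}$ to $(\mathbb C^q)^{\otimes m}$ such that, for every isometry $V:\mathbb C^q\to\mathbb C^d$ and every operator $X$,*
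$$\mathcal R\big(V^{\otimes m}XV^{\dagger\otimes m}\big)=\mathbb E_{g\sim \mathrm U(q)}\;g^{\otimes m}Xg^{\dagger\otimes m}.$$
*It can be implemented to diamond error $\varepsilon$ with $\mathrm{poly}(m,\log d,\log(1/\varepsilon))$ gates.*

The channel applies a Schur transform and replaces the unitary-group register. By linearity, the identity also holds in the presence of a reference system.

**Fact 2.2** (Rank testing [OW15]). *Weak Schur sampling on $O(q^2/\eta)$ copies of $\rho$ gives a test that always accepts if $\rho$ has rank at most $q$. It rejects with probability at least $2/3$ if the eigenvalues of $\rho$ after the $q$-th sum to at least $\eta$.*

**Fact 2.3** (Tomography and shadows). *A pure state in $\mathbb C^d$ can be estimated up to phase to Euclidean error $\eta$, with failure probability $\delta$, from $\mathrm{poly}(d)\log(1/\delta)/\eta^2$ copies and in polynomial time. Its fidelities with $L$ given pure states can all be estimated to error $\eta$ from $O(\log(L/\delta)/\eta^2)$ copies [HKP20].*

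### 2.2 Linear Algebra

Every complex symmetric matrix $Z$ has a *Takagi factorization*: an efficiently computable unitary $h$ such that $hZh^T$ is the diagonal matrix of singular values of $Z$, in decreasing order.

**Proposition 2.4.** *Let $f$ be unitary, $\Delta$ real symmetric, and $\Sigma$ real diagonal and nonnegative, with $\|f\Delta f^T-\Sigma\|\le\beta$. Then $\|f\Delta-\Sigma\bar f\|\le\beta$. If $x$ is a real unit eigenvector of $\Delta$ with eigenvalue $d>0$, then $\|(\operatorname{Im}f)x\|\le\beta/d$.*

*Proof.* Multiply on the right by $\bar f$ and use $f^T\bar f=I$. The imaginary part of $(f\Delta-\Sigma\bar f)x$ is $(d+\Sigma)(\operatorname{Im}f)x$, and $d+\Sigma\succeq d$. ∎

### 2.3 Fermions

Set $N=2n$. The Majorana operators $\gamma_1,\dots,\gamma_N$ are Hermitian and satisfy $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. They generate the algebra $\mathrm{Cl}_N$ of $2^n\times2^n$ matrices. We use the Jordan–Wigner representation and place cores on the first $t$ modes. Write $\gamma(x)=\sum_ax_a\gamma_a$.

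A unitary $G$ is *Gaussian* if $G\gamma(x)G^\dagger=\gamma(Ox)$ for some $O\in\mathrm O(N)$. Every $O$ occurs, and $G$ is even exactly when $\det O=1$. Every Gaussian is a phase times a product of operators $\gamma(x)$ with $x$ a real unit vector.

The *correlation matrix* of $U$ is $M_{ab}=\tau(\gamma_aU\gamma_bU^\dagger)$. It is a real contraction, and we set
$$D=I-MM^T\succeq0.$$
For real $x$, the operator $U^\dagger\gamma(x)U$ is linear exactly when $Dx=0$. The Gaussian dimension of $U$ is therefore $\dim\ker D$.

**Operators as Fock vectors.** The ordered monomials $\gamma_T$, $T\subseteq[N]$, are orthonormal. They identify $\mathrm{Cl}_N$ with the Fock space $\Lambda(\mathbb C^N)$, with degree playing the role of particle number. Let $c_a$ be the annihilation operators of this space. For even $X$,
$$\gamma_aX=(c_a^\dagger+c_a)X,\qquad X\gamma_a=(c_a^\dagger-c_a)X. \tag{2}$$
If $Z$ is an even unitary, then $c_aZ=\frac12(\gamma_a-Z\gamma_aZ^\dagger)Z$, and the bracket is Hermitian. Hence
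$$\langle c_aZ,c_bZ\rangle\in\mathbb R. \tag{3}$$

An isometry $g$ of one-particle spaces induces an isometry $\Gamma(g)$ of Fock spaces. For unitary $g$ we have $\Gamma(g)^\dagger c_a\Gamma(g)=\sum_bg_{ab}c_b$. For real $g$, the map $\Gamma(g)$ is also an algebra homomorphism. For $O\in\mathrm O(N)$, it is conjugation by the corresponding Gaussian.

For a real subspace $A$, let $\mathrm{Cl}(A)$ be the algebra generated by $\gamma(x)$, $x\in A$, and let $E_A$ be the orthogonal projection onto it. Let $(x_i)$ be an orthonormal basis of $A^\perp$ and write $\gamma(x)_T=\prod_{i\in T}\gamma(x_i)$. For even $Z$ and uniformly random $T$,
$$E_AZ=\mathbb E_T\;\gamma(x)_T\,Z\,\gamma(x)_T^\dagger. \tag{4}$$

**Reversal.** Let $X\mapsto\widetilde X$ be the linear map that reverses the order of every product of Majorana operators. It multiplies degree $d$ by $(-1)^{d(d-1)/2}$. For Gaussian $G$, the product $G\widetilde G$ is a phase.

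There is a Pauli operator $\mathsf C$ with $\mathsf C\gamma_a^T\mathsf C^\dagger=\gamma_a$ for all $a$, so $\widetilde X=\mathsf CX^T\mathsf C^\dagger$. Define
$$\mathcal S_U(X)=UX\widetilde U .$$
Then $\mathcal S_U(X)\mathsf C=U(X\mathsf C)U^T$. In other words,
$$\mathcal S_U\text{ becomes }U\otimes U\text{ under the identification }X\mapsto|X\mathsf C\rangle. \tag{5}$$
This identification sends monomials to Bell basis states with known phases, so it is efficient. Thus $\mathcal S_U$ costs two forward queries.

**Replicas.** Take $r$ anticommuting families $\gamma_a^j$ of Majorana operators, called *replicas*. We identify the ordered product $X_1(\gamma^1)\cdots X_r(\gamma^r)$ with the vector $X_1\otimes\cdots\otimes X_r$. For even $U$, let $U^{[r]}$ be the product of $U$ over all replicas. The map $X\mapsto U^{[r]}X\widetilde U^{[r]}$ is then $\mathcal S_U^{\otimes r}$.

For a real antisymmetric $r\times r$ matrix $K$, and for $r=2$ with an angle $\theta$, define the *beam splitters*
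$$B_K=\exp\Big(\tfrac12\sum_{i<j}K_{ij}\sum_a\gamma^i_a\gamma^j_a\Big),\qquad B_\theta=\exp\Big(\tfrac\theta2\sum_a\gamma^1_a\gamma^2_a\Big).$$
The range of $a$ will be clear from context. These operators are fixed by $\Gamma(O)^{\otimes r}$ for every real orthogonal $O$. In particular, they commute with $G^{[r]}$ for every even Gaussian $G$. Left and right multiplication by $B_K$, and the maps $\Gamma(g)$, are efficient circuits on the Fock space. Averages over angles are uniform on $[0,2\pi)$.

**Fact 2.5** (Gaussianity testing [BCWW26, Theorem 5.2], [IOPTZ26]). *If $\psi$ is a pure fermionic state and $\psi\otimes\psi$ has weight at most $\delta$ outside the kernel of $\sum_a(c_a\otimes c_a^\dagger+c_a^\dagger\otimes c_a)$, then $\psi$ has fidelity $1-O(\delta)$ with a pure Gaussian state. The constant is absolute.*

We need the version for unitaries noted in [IOPTZ26, Remark 4.10], and include a derivation.

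**Proposition 2.6.** *If $V$ is an even unitary and $\mathbb E_\theta\|[V^{[2]},B_\theta]\|_2^2\le\delta$, then $\|V-H\|_2=O(\sqrt\delta)$ for some Gaussian unitary $H$.*

*Proof.* Up to sign, the generator of conjugation by $B_\theta$ is the operator in Fact 2.5 times the parity of the first factor. The two operators have the same kernel, and $V\otimes V$ has weight at most $\delta/2$ outside it. So $\|V-\chi\|_2=O(\sqrt\delta)$ for a Gaussian Fock vector $\chi$.

Apply the modewise normal form of bipartite pure Gaussian states [BR04] to the two families $c_a+c_a^\dagger$ and $i(c_a^\dagger-c_a)$. Their even Gaussians act by left and right multiplication, respectively. We obtain $\chi=G_1\chi_1\chi_2\cdots G_2$, where $G_1,G_2$ are Gaussian and $\chi_j$ is an operator of definite parity on mode $j$.

Each $\chi_j$ is a Gaussian unitary times an even positive semidefinite operator. Hence $\chi$ has a polar decomposition whose unitary factor $H$ is Gaussian. A polar factor is a closest unitary, so $\|\chi-H\|_2\le\|\chi-V\|_2$. ∎

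## 3 The Structure of Echo States

### 3.1 Rounding to a Subspace

We begin with a one-sided version of the compression and rounding lemmas of [Iye25].

**Lemma 3.1.** *Let $A\subseteq\mathbb R^N$ be a subspace.*

*(a) For every even unitary $Z$, there is an even unitary $w\in\mathrm{Cl}(A)$ with $\|Z-w\|_2^2\le2\|Z-E_AZ\|_2^2$.*

*(b) Let $U$ be an even unitary, and suppose the compression of $D$ to $A^\perp$ has trace $\eta<1$. Then $\|U-wG\|_2^2\le\eta$ for an even unitary $w\in\mathrm{Cl}(A)$ and an even Gaussian $G$.*

*Proof.* (a) By (4), $Z_0=E_AZ$ is a contraction. Take a polar decomposition $Z_0=w|Z_0|$ in the even part of $\mathrm{Cl}(A)$. Then
$$\langle w,Z\rangle=\tau|Z_0|\ge\tau|Z_0|^2=1-\|Z-Z_0\|_2^2.$$

(b) By the singular value decomposition, there are an orthonormal basis $(x_i)$ of $A^\perp$ and orthonormal vectors $y_i$ with $M^Tx_i=\sigma_iy_i$ and $0\le\sigma_i\le1$. Thus $\sum_i(1-\sigma_i^2)=\eta$. Choose a Gaussian $G$ with $G\gamma(y_i)G^\dagger=\gamma(x_i)$, and choose it even if $A\neq0$. Put $Z=UG^\dagger$.

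Expand $Z$ in monomials of an orthonormal basis extending $(x_i)$. Since $\tau(\gamma(x_i)Z\gamma(x_i)Z^\dagger)=\sigma_i$, the monomials that anticommute with $\gamma(x_i)$ have weight $(1-\sigma_i)/2$. These weights sum to at most $\eta/2$.

If $A=0$ and $G$ were odd, every monomial of $Z$ would omit some $\gamma(x_i)$ and anticommute with it. This would force $\eta\ge2$. So $G$ and $Z$ are even, and $\|Z-E_AZ\|_2^2\le\eta/2$. Now apply (a). ∎

Taking $\eta=0$ shows that an even $U$ has Gaussian dimension at least $N-s$ exactly when $U=wG$ as above with $\dim A=s$. For $s=2t$, rotating $A$ onto the first $t$ modes gives (1) with an even core.

### 3.2 Cancelling the Gaussian Part

**Definition 3.2.** The *echo state* of an even unitary $U$ for the beam splitter $B_K$ is
$$\omega_K(U)=U^{[r]}B_K\widetilde U^{[r]}B_K^\dagger .$$
We write $\omega_\theta(U)$ when the beam splitter is $B_\theta$.

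The echo state is an even unitary, and hence a unit vector. We prepare it with $2r$ parallel queries: prepare $B_K$, apply $\mathcal S_U^{\otimes r}$, and multiply on the right by $B_K^\dagger$.

**Lemma 3.3.** *Let $U,U',w,u$ be even unitaries.*

*(a) If $G$ is an even Gaussian, then $\omega_K(wG)$ equals $\omega_K(w)$ up to phase.*

*(b) If $w\in\mathrm{Cl}(A)$, then $\omega_K(w)\in\mathrm{Cl}(A)^{\otimes r}$. Moreover, $\omega_K(\Gamma(\iota)u)=\Gamma(\iota)^{\otimes r}\omega_K(u)$ for every real isometry $\iota$.*

*(c) $\|\omega_K(U)-\omega_K(U')\|_2\le2r\|U-U'\|_2$.*

*Proof.* For (a), $G^{[r]}$ commutes with $B_K$ and $G\widetilde G$ is a phase.

For (b), factor $B_K$ into commuting beam splitters on $A$ and on $A^\perp$. The second factor commutes with $w^{[r]}$ and $\widetilde w^{[r]}$, so it cancels. When $A$ is the range of $\iota$, the remaining expression is the image of $\omega_K(u)$ under the homomorphism $\Gamma(\iota)^{\otimes r}$.

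For (c), replace the $2r$ factors one at a time. ∎

If $U$ has the form (1) with $U$ and $u$ even, then $U=(G_AuG_A^\dagger)(G_AG_B)$ and $G_AG_B$ is even. So there is a single real isometry $\iota:\mathbb R^{2t}\to\mathbb R^N$ such that, for every $K$,
$$\omega_K(U)=\Gamma(\iota)^{\otimes r}\omega_K(u)\quad\text{up to phase}. \tag{6}$$

### 3.3 Echo States Reveal the Real Structure

Let $P$ be the projector onto even degree. For $0<\lambda\le1$, define the following operators on the ordinary tensor product of two Fock spaces:
$$\mathcal O_{ab}=-Pc_a\otimes Pc_b-\lambda^{-1}\,c_aP\otimes c_bP .$$
Each is a linear combination of $O(1)$ Pauli operators with coefficients of size $O(1/\lambda)$.

**Lemma 3.4.** *Let $u\in\mathrm{Cl}_s$ be an even unitary with correlation matrix $M$, and let $D=I-MM^T$. There is a real symmetric matrix $\Delta\succeq D-\lambda I$ such that, for all $g\in\mathrm U(s)$ and $0<\theta\le1/s$, the state $\psi=\Gamma(g)^{\otimes2}\omega_\theta(u)$ satisfies*
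$$\frac2\theta\langle\psi,\mathcal O_{ab}\psi\rangle=(g\Delta g^T)_{ab}+O(\theta s^2/\lambda).$$

*Proof.* Put $S=u\widetilde u$ and $Y_e=u\gamma_e\widetilde u$. Taylor expansion gives
$$\omega_\theta(u)=S\otimes S+\tfrac\theta2X+O(\theta^2s^2),\qquad X=\sum_e\big(Y_e\otimes Y_e-S\gamma_e\otimes S\gamma_e\big).$$
Let $p_a=c_a^\dagger S$ and $q_a=c_aS$. By (2), $\gamma_aS=p_a+q_a$ and $S\gamma_a=p_a-q_a$.

Both $S$ and $Y_e$ are fixed by reversal. Therefore $S$ has only degrees $0$ mod $4$, and $Y_e$ has only degrees $1$ mod $4$. It follows that $p_a$ has degrees $1$ mod $4$ and $q_a$ has degrees $3$ mod $4$. In particular, $q_a$ is orthogonal to every $p_e$ and every $Y_e$.

By (3), the matrix $R_{ab}=\langle q_a,q_b\rangle$ is real and symmetric. The anticommutation relations give $\langle p_a,p_e\rangle=(I-R)_{ae}$. Also,
$$\langle p_a,Y_e\rangle=\langle\gamma_aS,Y_e\rangle=\tau(\gamma_au\gamma_eu^\dagger)=M_{ae}.$$
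Consequently,
$$\langle p_a\otimes p_b,X\rangle=\big(MM^T-(I-R)^2\big)_{ab},\qquad\langle X,q_a\otimes q_b\rangle=-(R^2)_{ab}.$$

Take $g=I$ first. The vector $S\otimes S$ is even in both factors, and $X$ is odd in both. So $\langle\psi,\mathcal O_{ab}\psi\rangle$ has no constant term in $\theta$, and its linear term is
$$-\tfrac\theta2\langle p_a\otimes p_b,X\rangle-\tfrac\theta{2\lambda}\langle X,q_a\otimes q_b\rangle=\tfrac\theta2\Delta_{ab},$$
where
$$\Delta=D-2R+(1+\lambda^{-1})R^2=D-\lambda I+R^2+\lambda^{-1}(R-\lambda I)^2\succeq D-\lambda I .$$

For general $g$, conjugation by $\Gamma(g)^{\otimes2}$ replaces $\mathcal O_{ab}$ by $\sum_{a',b'}g_{aa'}g_{bb'}\mathcal O_{a'b'}$. The linear term becomes $\frac\theta2(g\Delta g^T)_{ab}$. The remaining terms are $O(\theta^2s^2/\lambda)$, since $\|\mathcal O_{ab}\|\le2/\lambda$. ∎

### 3.4 Robustness of the Echo

Parts (a) and (b) of Lemma 3.3 have a robust converse, with no loss in $n$ or in $\dim A$. On two replicas, $E_A$ denotes the projection onto $\mathrm{Cl}(A\oplus A)$.

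**Lemma 3.5.** *Let $U$ be an even unitary and $A\neq0$ a real subspace. Suppose $\mathbb E_\theta\|\omega_\theta(U)-E_A\omega_\theta(U)\|_2^2\le\delta$. Then $\|U-wG\|_2=O(\sqrt\delta)$ for an even unitary $w\in\mathrm{Cl}(A)$ and an even Gaussian $G$.*

*Proof.* Abbreviate $\omega_\theta=\omega_\theta(U)$, and fix $\phi$ with $\|\omega_\phi-E_A\omega_\phi\|_2^2\le\delta$. Direct multiplication gives
$$U^{[2]}B_\alpha U^{[2]\dagger}=\omega_{\alpha+\phi}\,B_\alpha\,\omega_\phi^\dagger .$$
Replace both echo states by their projections, which are contractions. Conjugation by $B_\alpha$ preserves $\mathrm{Cl}(A\oplus A)$. Hence there are even operators $z_\alpha\in\mathrm{Cl}(A\oplus A)$ with
$$\mathbb E_\alpha\big\|U^{[2]}B_\alpha U^{[2]\dagger}-z_\alpha B_\alpha\big\|_2^2\le4\delta. \tag{7}$$

Adjoin ancilla Majorana operators $\zeta_1,\dots,\zeta_N$. Let $F$ be the even Gaussian beam splitter that acts only on the $A^\perp$ directions of system and ancilla and satisfies $F\zeta(x)F^\dagger=\gamma(x)$ for $x\in A^\perp$. Put $V=U^\dagger FU$. Then
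$$V\zeta(x)V^\dagger=U^\dagger\gamma(x)U\qquad(x\in A^\perp).$$

Let $\mathbf B_\alpha$ be the beam splitter between two replicas of the enlarged system. The operator $F^{[2]}$ commutes with $\mathbf B_\alpha$ because $F$ is Gaussian. It commutes with $z_\alpha$ because their supports are disjoint. By (7),
$$\mathbb E_\alpha\big\|[V^{[2]},\mathbf B_\alpha]\big\|_2^2=\mathbb E_\alpha\big\|[F^{[2]},U^{[2]}\mathbf B_\alpha U^{[2]\dagger}]\big\|_2^2\le16\delta .$$
Proposition 2.6 gives a Gaussian $H$ with $\eta:=\|V-H\|_2=O(\sqrt\delta)$.

For $x\in A^\perp$, write $H\zeta(x)H^\dagger=\gamma(Lx)+\zeta(L'x)$. Choose an orthonormal basis $(x_i)$ of $A^\perp$ and orthonormal vectors $y_i$ with $Lx_i=\sigma_iy_i$ and $\sigma_i\ge0$. For every $T$,
$$\big\|U^\dagger\gamma(x)_TU-H\zeta(x)_TH^\dagger\big\|_2\le2\eta .$$
Project both operators onto the system algebra. The first is unchanged and has norm one. The second becomes $(\prod_{i\in T}\sigma_i)\gamma(y)_T$. So this product of singular values is within $2\eta$ of $1$, and
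$$\|U^\dagger\gamma(x)_TU-\gamma(y)_T\|_2\le4\eta .$$

Since $A\neq0$, there is an even Gaussian $G$ with $G\gamma(y_i)G^\dagger=\gamma(x_i)$ for all $i$. Then $Z=UG^\dagger$ satisfies $\|[\gamma(x)_T,Z]\|_2\le4\eta$ for every $T$. By (4), $\|Z-E_AZ\|_2\le4\eta$, and Lemma 3.1(a) finishes the proof. ∎

## 4 Property Testing Gaussian Dimension

The following test will let us remove the promise on Gaussian dimension. It checks that the particles in echo states occupy few directions.

We use *first quantization*, the isometry from $\Lambda^m(\mathbb C^N\otimes\mathbb C^r)$ onto the antisymmetric subspace of $(\mathbb C^N\otimes\mathbb C^r)^{\otimes m}$. It gives each particle a direction register and a replica label. It and its inverse have efficient circuits [BKS+18].

> **Algorithm 1: Testing Gaussian dimension at least $N-s$**
>
> **Input:** Queries to an even unitary $U$, an integer $1\le s\le N$, and $\varepsilon$.
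>
> 1. Repeat the following $k=\Theta(s^4/\varepsilon^2)$ times.
>    - Prepare $\omega_\theta(U)$ for a fresh random $\theta$, and measure its degree $m$.
>    - If $m>2s$, raise a flag and store a symbol $|\bot\rangle$ orthogonal to $\mathbb C^N$.
>    - If $m\le2s$, then with probability $m/(4s)$ pass to first quantization and store the direction register of the first particle. With the remaining probability, store $|\bot\rangle$.
> 2. Accept if no flag was raised and the stored registers pass the test of Fact 2.2 for rank $s+1$.

**Theorem 4.1.** *Algorithm 1 makes $O(s^4/\varepsilon^2)$ queries and runs in time $\mathrm{poly}(n,1/\varepsilon)$. It accepts every even unitary of Gaussian dimension at least $N-s$. It rejects, with probability at least $2/3$, every even unitary that is $\varepsilon$-far from these in Frobenius distance.*

*Proof.* If the Gaussian dimension is at least $N-s$, Lemma 3.3 places every echo state in $\mathrm{Cl}(A\oplus A)$ for one subspace $A$ of dimension $s$. No flag is raised, and the stored state has rank at most $s+1$.

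Conversely, suppose the test accepts with probability more than $1/3$. Then each round raises a flag with probability $O(1/k)$. The stored registers are independent copies of a state $p|\bot\rangle\langle\bot|\oplus\rho$ with $p\ge1/2$. By Fact 2.2, the eigenvalues of $\rho$ after the $s$-th sum to $O(s^2/k)$.

Let $W\subseteq\mathbb C^N$ be spanned by the top $s$ eigenvectors of $\rho$. The expected number of particles outside $W$, counted on unflagged outcomes, is $4s$ times the weight of $\rho$ outside $W$. So the echo states have average weight at most $\delta=O(s^3/k)$ outside $\Lambda(W\oplus W)$.

We next replace $W$ by a real subspace. Let $A_0$ be spanned by the real and imaginary parts of vectors in $W$, so that $\dim A_0\le2s$. Consider the matrix
$$Q_{ab}=\mathbb E_\theta\sum_{j=1,2}\langle c^j_a\omega_\theta,c^j_b\omega_\theta\rangle .$$
It is real by (3), and its quadratic form gives the mean occupation of a direction. This occupation is at most $2\delta$ for every unit vector orthogonal to $W$. By the min–max principle, the compression of $Q$ to $A_0$ has at most $s$ eigenvalues above $2\delta$.

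Let $A\subseteq A_0$ be spanned by its top $s$ real eigenvectors. A union bound over the remaining eigenvectors shows that the echo states have average weight at most $\delta+2s\delta$ outside $\mathrm{Cl}(A\oplus A)$. By Lemma 3.5, $U$ is within $O(s^2/\sqrt k)<\varepsilon$ of an even unitary of Gaussian dimension at least $N-s$. ∎

## 5 Compression Algorithm

In this section $s=2t$, and $U$ is an even unitary with an even core $u\in\mathrm{Cl}_s$. The algorithms do not depend on the choice of $u$.

### 5.1 Fixing the Output Frame

**Proposition 5.1.** *There is a $\mathrm{poly}(N,r)$-time channel with the following property. For every isometry $\iota:\mathbb C^s\to\mathbb C^N$ and every unit vector $\psi\in\mathrm{Cl}_s^{\otimes r}$, it maps $\Gamma(\iota)^{\otimes r}\psi$ to the mixture of $\Gamma(g)^{\otimes r}\psi$ over Haar-random $g\in\mathrm U(s)$.*

*Proof.* Measure the total degree $m$ of all replicas and pass to first quantization. Apply Fact 2.1 to the $m$ direction registers, with the replica labels as a reference system. The output is still antisymmetric, so we can convert it back. The initial measurement does not change the final mixture, because the phases in $\mathrm U(s)$ already remove coherence between different total degrees. ∎

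The next algorithm turns this complex rotation into a real one.

> **Algorithm 2: Preparing an echo of the core**
>
> **Input:** Queries to $U$, an antisymmetric $r\times r$ matrix $K$, and $\varepsilon$.
>
> **Promise:** $U$ is even and has Gaussian dimension at least $N-s$.
>
> 1. Set $\lambda=\Theta(\varepsilon^2/(r^2s^3))$ and $\theta=\Theta(\lambda^3/s^3)$, with small enough constants.
> 2. Prepare $\omega_K(U)$ and $\mathrm{poly}(s/\lambda)$ copies of $\omega_\theta(U)$.
> 3. Apply Proposition 5.1 to all their replicas together.
> 4. Use the copies of $\omega_\theta$ to estimate every $\frac2\theta\langle\mathcal O_{ab}\rangle$ to error $\lambda^2/(2s)$, with total failure probability $\lambda$. Symmetrize the estimates to obtain $\widehat\Delta$.
> 5. Compute a unitary $h$ such that $h\widehat\Delta h^T$ is diagonal and nonnegative.
> 6. Apply $\Gamma(h)^{\otimes r}$ to the remaining $r$ replicas, and multiply on the right by $B_K$.

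**Lemma 5.2.** *Algorithm 2 makes $\mathrm{poly}(s,r,1/\varepsilon)$ queries and runs in time $\mathrm{poly}(n,r,1/\varepsilon)$. Its output is within trace distance $\varepsilon$ of a mixture of states $\mathcal S_w^{\otimes r}B_K$, where $w=\Gamma(O)u$ and $O\in\mathrm O(s)$.*

*Proof.* By (6), after Step 3 every echo state of $U$ has been replaced by the corresponding echo state of $u$, rotated by one common $g\in\mathrm U(s)$. Condition on $g$. The echo states are then in a product state, so Step 4 does not disturb $\Gamma(g)^{\otimes r}\omega_K(u)$.

By Lemma 3.4 and the choice of $\theta$, we have $\|\widehat\Delta-g\Delta g^T\|\le\lambda^2$ except with probability $\lambda$. Assume this holds, and put $f=hg$. Let $A\subseteq\mathbb R^s$ be spanned by the eigenvectors of $\Delta$ with eigenvalue at least $\lambda$.

*On $A$, the rotation $f$ is nearly real.* By Proposition 2.4, $\|(\operatorname{Im}f)x\|\le\lambda$ for each of these eigenvectors. Hence $\|(\operatorname{Im}f)|_A\|\le\sqrt s\lambda$, and the singular values of $(\operatorname{Re}f)|_A$ are within $\sqrt s\lambda$ of $1$. Extending its polar factor gives $O\in\mathrm O(s)$ with
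$$\|(f-O)|_A\|\le2\sqrt s\lambda .$$
A vector in $\mathrm{Cl}(A)^{\otimes r}$ has at most $sr$ particles. So $\Gamma(f)^{\otimes r}$ and $\Gamma(O)^{\otimes r}$ differ by at most $2rs^{3/2}\lambda$ on that space.

*On $A^\perp$, the core is nearly Gaussian.* For a unit vector $x\in A^\perp$ we have $x^TDx\le x^T\Delta x+\lambda\le2\lambda$. By Lemma 3.1(b) and Lemma 3.3, $\omega_K(u)$ is within $2r\sqrt{2s\lambda}$ of a unit vector in $\mathrm{Cl}(A)^{\otimes r}$.

Combining the two estimates gives
$$\big\|\Gamma(f)^{\otimes r}\omega_K(u)-\Gamma(O)^{\otimes r}\omega_K(u)\big\|_2\le4r\sqrt{2s\lambda}+2rs^{3/2}\lambda\le\varepsilon/2 .$$
Finally, $\Gamma(O)^{\otimes r}\omega_K(u)=\omega_K(w)$ and $\omega_K(w)B_K=\mathcal S_w^{\otimes r}B_K$. The failure event adds at most $\lambda\le\varepsilon/2$ to the trace distance. ∎

### 5.2 Fixing the Input Frame

Algorithm 2 applies $\mathcal S_w$ to every replica. To obtain a Choi state, we must undo it on all replicas but one. We can do so on replicas whose input lies in the small space
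$$\mathcal F=\operatorname{span}\{1,\gamma_1,\dots,\gamma_s\}\subseteq\mathrm{Cl}_s .$$
We use two kinds of beam splitters.

A *data block* has replicas $0,1,\dots,r$. With $\gamma_a^*=r^{-1/2}\sum_{j=1}^r\gamma_a^j$, its beam splitter is
$$B_{\rm dat}=\exp\Big(\frac\pi4\sum_a\gamma_a^0\gamma_a^*\Big)=\prod_{a=1}^s\frac{1+\gamma_a^0\gamma_a^*}{\sqrt2}.$$
A *calibration block* has two replicas, and for a small $\mu>0$ its beam splitter is
$$B_{\rm cal}=B_{2\arctan\mu}=\prod_{a=1}^s\frac{1+\mu\gamma_a^1\gamma_a^2}{\sqrt{1+\mu^2}}.$$

Call a replica *auxiliary* unless it is replica $0$ of a data block. Let $B^\circ_{\rm dat}$ and $B^\circ_{\rm cal}$ be the vectors obtained by projecting every auxiliary replica onto $\mathcal F$ and normalizing.

In the monomial expansion of $B_{\rm dat}$, each index $a$ independently is either absent or placed in replica $0$ and in a uniformly random auxiliary replica. In $B_{\rm cal}$, each index is independently present with probability at most $\mu^2$. A union bound over pairs of indices gives
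$$1-|\langle B_{\rm dat},B_{\rm dat}^\circ\rangle|^2\le s^2/r,\qquad1-|\langle B_{\rm cal},B_{\rm cal}^\circ\rangle|^2\le s^2\mu^4. \tag{8}$$
Also, $B_{\rm cal}^\circ$ is proportional to $1\otimes1+\mu\sum_a\gamma_a\otimes\gamma_a$, whose coefficient matrix is $J=\operatorname{diag}(1,\mu,\dots,\mu)$.

We choose the parameters in the following order:

- $r=\Theta(ks^2/\varepsilon^2)$, with a large constant.
- $\xi=\Theta(\varepsilon/(krs))$, with a small constant.
- $\mu$ and $L$, where $L=\mathrm{poly}(s)\log(10/\varepsilon)/(\xi\mu)^2$ copies suffice for tomography in $\mathcal F\otimes\mathcal F$ with error $\xi\mu/2$ and failure probability $\varepsilon/10$. We take $\mu\le1/(2s)$ small enough that $s^2L\mu^4\le\varepsilon^2/200$.

The last choice is possible with $1/\mu=\mathrm{poly}(s,k,1/\varepsilon)$, because $L$ grows only as $\mu^{-2}$.

> **Algorithm 3: Black-box compression**
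>
> **Input:** Queries to $U$, and $t,k,\varepsilon$.
>
> **Promise:** $U$ is even and has Gaussian dimension at least $2n-2t$.
>
> **Output:** Approximately $k$ copies of the Choi state of a core.
>
> 1. Run Algorithm 2 once, with error $\varepsilon/10$, on the block-diagonal beam splitter consisting of $\lceil k/2\rceil$ data blocks and $L$ calibration blocks.
> 2. Apply Fact 2.1 to all auxiliary replicas together, reducing each from $\mathrm{Cl}_s\cong\mathbb C^{2^s}$ to $\mathcal F\cong\mathbb C^{s+1}$.
> 3. Run tomography on the calibration blocks. Multiply the estimated coefficient matrix by $\sqrt{1+s\mu^2}$ and symmetrize it to obtain $\widehat J$.
> 4. Compute a Takagi factorization $h\widehat Jh^T$, and apply $h$ to each auxiliary replica of each data block.
> 5. In each data block, rotate the auxiliary replicas among themselves so that $\gamma_a^*$ becomes $\gamma_a^1$. Discard replicas $2,\dots,r$, and convert the rest to two Choi states using (5).

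*Proof of Theorem 1.1.* Up to error $\varepsilon/10$, we may condition on the unitary $w$ of Lemma 5.2. Then $\mathcal S_w$ has been applied to every replica of every block. Replace each beam splitter by its projected version. By (8), this changes the state by at most $s\sqrt{k/r+L\mu^4}\le\varepsilon/10$ in trace distance.

Every auxiliary replica now lies in the range of the isometry $\mathcal S_w|_{\mathcal F}$. Step 2 replaces this isometry by one common Haar-random unitary $g$ on $\mathcal F$. Conditioned on $g$, the blocks are independent, in the states
$$(\mathcal S_w\otimes g^{\otimes r})B_{\rm dat}^\circ\qquad\text{and}\qquad(g\otimes g)B_{\rm cal}^\circ .$$

Except with probability $\varepsilon/10$, Step 3 gives $\|\widehat J-e^{i\phi}gJg^T\|\le\xi\mu$ for some phase $\phi$. The singular values of $\widehat J$ are then within $\xi\mu$ of those of $J$. So $f=e^{i\phi/2}hg$ satisfies $\|fJf^T-J\|\le2\xi\mu$. By Proposition 2.4, for all $a,b\in\{0,\dots,s\}$,
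$$\big|(J_{bb}-J_{aa})\operatorname{Re}f_{ab}+i(J_{aa}+J_{bb})\operatorname{Im}f_{ab}\big|\le2\xi\mu .$$
Every entry of $\operatorname{Im}f$ is therefore at most $\xi$ in absolute value. For $a\neq0$, the entries $\operatorname{Re}f_{0a}$ and $\operatorname{Re}f_{a0}$ are at most $2\xi$ in absolute value.

Thus $f$ is within $O(s\xi)$ of a real block-diagonal matrix with blocks of sizes $1$ and $s$. Taking polar factors of the blocks, $f$ is within $O(s\xi)$ of
$$\pm\operatorname{diag}(1,O')=\pm\Gamma(O')|_{\mathcal F}\qquad\text{for some }O'\in\mathrm O(s).$$

Replace $f$ by this matrix on all auxiliary data replicas, at cost $O(krs\xi)\le\varepsilon/10$. The sign and the phase $e^{i\phi/2}$ contribute only a global phase. Then replace $B_{\rm dat}^\circ$ by $B_{\rm dat}$, at a further cost of at most $\varepsilon/10$. After Step 4, each data block is now in the state
$$\big(\mathcal S_w\otimes\Gamma(O')^{\otimes r}\big)B_{\rm dat}=\big(\mathcal S_w\Gamma(O'^T)\otimes\mathrm{id}\big)B_{\rm dat},$$
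where we used that $\Gamma(O')^{\otimes(r+1)}$ fixes $B_{\rm dat}$.

Let $G$ be a $t$-mode Gaussian that implements $O'^T$. Since $\widetilde G$ equals $G^\dagger$ up to phase, $\mathcal S_w\Gamma(O'^T)$ equals $\mathcal S_v$ up to phase, where $v=wG$. This $v$ is the same in all blocks, and it is $u$ multiplied on both sides by $t$-mode Gaussians.

The rotation in Step 5 leaves replicas $2,\dots,r$ in the vacuum. Replicas $0$ and $1$ are in the state
$$(\mathcal S_v\otimes\mathrm{id})\;2^{-s/2}\sum_{T\subseteq[s]}(-1)^{|T|(|T|-1)/2}\,\gamma_T\otimes\gamma_T .$$
This is $\mathcal S_v$ applied to half of a known maximally entangled state. By (5), a fixed efficient circuit converts it into $|v\rangle^{\otimes2}$.

The errors sum to less than $\varepsilon$. The number of replicas is $\mathrm{poly}(s,k,1/\varepsilon)$, so Lemma 5.2 gives the query bound. Step 2 takes polynomial time because the cost in Fact 2.1 is polynomial in $\log d=s$. All other steps are also polynomial. ∎

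**Remark 5.3.** Algorithm 3 uses $U$ only to prepare echo states, all at the start. Suppose it makes $Q$ queries. By Lemma 3.3(c), its outputs on any two even unitaries $U,U'$ are within trace distance $Q\cdot d_F(U,U')$, whether or not the promise holds.

## 6 Learning and Testing the Core

*Proof of Theorem 1.2.* Run Algorithm 3 with error $0.005$ and $k=\mathrm{poly}(2^t,1/\varepsilon)$. Apply pure-state tomography with failure probability $0.005$. This gives a matrix $Z$ with $\|Z-v\|_2\le2^{-t/2}\varepsilon/4$ for some core $v$, after absorbing a phase into $v$.

Then $\|Z-v\|\le\varepsilon/4$. The unitary polar factor $\hat u$ of $Z$ satisfies $\|\hat u-v\|\le\varepsilon/2$. Writing $U=G(v\otimes\mathbb 1)G'$, we get $d_\diamond(U,G(\hat u\otimes\mathbb 1)G')\le\varepsilon$. ∎

*Proof of Theorem 1.3.* Let $\mathcal N$ be an $\varepsilon/10$-net of the set of products $GuG'$ with $u\in\mathcal C$ and $G,G'$ Gaussian on $t$ modes. We may take
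$$\log|\mathcal N|\le h_{\mathcal C}(\varepsilon/20)+O(t^2\log(2t/\varepsilon)).$$
The tester accepts if both of the following tests accept.

1. Run Algorithm 3 with error $0.01$ and $k=O((1+\log|\mathcal N|)/\varepsilon^4)$. Estimate the fidelity of its output with every member of $\mathcal N$ to error $\varepsilon^2/100$, with failure probability $0.01$. Accept if some estimate is at least $1-\varepsilon^2/50$. Let $Q$ be the number of queries used.
2. Run Algorithm 1 with $s=2t$ and accuracy $\varepsilon'=\varepsilon/(100Q)$, repeated to reduce its error probability to $0.01$.

If $U\in\mathcal C_n$, apply Theorem 1.1 with a core in $\mathcal C$. The extracted $v$ has fidelity at least $1-\varepsilon^2/100$ with a member of $\mathcal N$. Both tests therefore accept with probability at least $0.98$.

Now suppose $U$ is $\varepsilon$-far from $\mathcal C_n$. The second test rejects with probability $0.99$ unless $U$ is within $\varepsilon'$ of an even $U'$ of Gaussian dimension at least $2n-2t$. In that case, Remark 5.3 lets us analyze the first test on $U'$, at a cost of $0.01$ in probability. If its estimates are accurate and it accepts, then a core of $U'$ has fidelity at least $1-3\varepsilon^2/100$ with a member of $\mathcal N$. This would put $U$ within $\varepsilon/4+\varepsilon'<\varepsilon$ of $\mathcal C_n$. So the tester rejects with probability at least $0.97$.

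For circuits with $\ell$ non-Gaussian gates, take $t=\min(n,\kappa\ell)$. As in [MH25], move all Gaussians to one end. Each non-Gaussian gate then acts on a subspace of dimension $2\kappa$, and these subspaces lie in a common subspace of dimension $2t$. The class is therefore $\mathcal C_n$, where $\mathcal C$ is the same circuit class on $t$ modes. Discretizing each gate and each Gaussian gives $h_{\mathcal C}(\varepsilon)=O(\ell(t^2+4^\kappa)\log(2\ell t/\varepsilon))$. ∎

**Corollary 6.1.** *Let $H=H_0+V$. Suppose $H_0$ is quadratic, with $e^{iH_0y}\gamma(x)e^{-iH_0y}=\gamma(e^{yh}x)$ and $\|h\|\le1$. Suppose $V\in\mathrm{Cl}(W)$ is even and Hermitian, with $\|V\|\le1$ and $\dim W=O(1)$. Both $H$ and $W$ may be unknown. Given $T$ and queries to $U=e^{-iHT}$, the guarantee of Theorem 1.2 can be met with probability $0.98$, with $t=O(1+T+\log(1/\varepsilon))$, using $\mathrm{poly}(2^T,1/\varepsilon)$ queries.*

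*Proof.* We use the standard Krylov truncation. Let $A=W+hW+\dots+h^{d-1}W$, and let $h'$ be the compression of $h$ to $A$. Powers of $h$ and $h'$ below the $d$-th agree on $W$. So $e^{yh}$ and $e^{yh'}$ differ on $W$ by at most $2T^d/d!$ for $0\le y\le T$.

In the interaction picture, replace $\Gamma(e^{yh})V$ by $\Gamma(e^{yh'})V\in\mathrm{Cl}(A)$. This gives an even unitary $U'$ of Gaussian dimension at least $2n-O(d)$, with $\|U-U'\|=O(T^{d+1}/d!)$.

Learning $U'$ to error $\varepsilon/2$ takes $Q=(2^d/\varepsilon)^{O(1)}$ queries. If $d$ is a large constant multiple of $1+T+\log(1/\varepsilon)$, then $\|U-U'\|\le\varepsilon/(100Q)$. Remark 5.3 and the triangle inequality complete the proof. ∎

## 7 Lower Bounds

We first show that a real rotation into a large space hides the relative phases between particle numbers.

**Lemma 7.1.** *Let $x=\bigoplus_{m\le m_0}x_m$ be a unit vector with $x_m\in(\mathbb C^s)^{\otimes m}\otimes\mathcal L_m$. Here $\mathbb C^s\subseteq\mathbb C^N$ is a coordinate subspace, the $\mathcal L_m$ are arbitrary spaces, and $m_0\le N/4$. Let $x'=\bigoplus_mi^mx_m$. After applying $\bigoplus_mO^{\otimes m}$ for Haar-random $O\in\mathrm O(N)$, the two resulting mixed states are within trace distance $O(m_0\sqrt{s/N})$.*

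*Proof.* Let $\Phi_{ij}$ project registers $i,j$ onto $N^{-1/2}\sum_a|aa\rangle$, and put $\Phi=\sum_{i<j}\Phi_{ij}$ in each degree. Projectors on disjoint pairs commute. Two projectors $\Pi,\Pi'$ on overlapping pairs satisfy $\|\Pi\Pi'\|=1/N$, and hence $\Pi\Pi'+\Pi'\Pi\succeq-(\Pi+\Pi')/N$. It follows that
$$\Phi^2\succeq(1-2m_0/N)\Phi\succeq\Phi/2 .$$
Also $\|\Phi_{ij}x_m\|^2\le(s/N)\|x_m\|^2$. The projection $x^\circ$ of $x$ onto $\ker\Phi$ therefore satisfies $\|x-x^\circ\|^2\le m_0^2s/N$.

Consider the $(m,m')$ block of the Haar average of $|x^\circ\rangle\langle x^\circ|$, with $m>m'$. Its range lies in $\ker\Phi$, which is $\mathrm O(N)$-invariant. On the other hand, by the first fundamental theorem for $\mathrm O(N)$ [GW09], the block is a combination of pairings of the $m+m'$ indices. Each pairing joins two of the $m$ output indices, so the range is orthogonal to $\ker\Phi$. Hence the block vanishes.

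The average of $x^\circ$ is thus unchanged by the phases $i^m$, and the claim follows from the triangle inequality. ∎

*Proof of Theorem 1.4.* Let $T_1=\{1,2,3,4\}$, $T_2=\{1,5,6,7\}$, and $T_3=\{2,8,9,10\}$. Put $V_j=\exp(i\pi\gamma_{T_j}/4)$. Then $u=V_3V_2V_1$ has reversal $\widetilde u=V_1V_2V_3$.

Conjugation by $V_j$ sends $\gamma_T$ to a phase times $\gamma_{T\triangle T_j}$ when $|T\cap T_j|$ is odd, and fixes it otherwise. So $u\gamma_3u^\dagger$ is a monomial of degree $7$, whereas every $\widetilde u\gamma_a\widetilde u^\dagger$ has degree at most $5$. Gaussians preserve degree. Hence every $V$ that is Gaussian equivalent to $\widetilde u$ on $n$ modes satisfies
$$\sqrt2=\|u\gamma_3u^\dagger-V\gamma_3V^\dagger\|_2\le2\,d_F(u,V).$$

For the lower bound, draw $O$ from $\mathrm O(N)$ and let $U$ be either $\Gamma(O)u$ or $\Gamma(O)\widetilde u$. On even operators, reversal multiplies degree $d$ by $i^d$. In first quantization, $k$ copies of the two Choi states thus have the form in Lemma 7.1, with $s=10$ and $m_0=10k$. For $k\le N/40$ their trace distance is $O(k/\sqrt n)$, so $k=\Omega(\sqrt n)$ is necessary. ∎

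**Proposition 7.2.** *For $t\ge2$ and $\varepsilon<1/4$, any algorithm with the guarantee of Theorem 1.2 makes $\Omega(2^{t/2})$ queries.*

*Proof.* For $z\in\{0,1\}^t$, let $u_z=\mathbb 1-2|z\rangle\langle z|$, which is even. The operator $\frac12\{\gamma_1,u_z\gamma_1u_z\}$ has both $1$ and $-1$ as eigenvalues. For Gaussian $G$, the operator $\frac12\{\gamma_1,G\gamma_1G^\dagger\}$ is a scalar. So $\|u_z\otimes\mathbb 1-G\|\ge1/2$ for every Gaussian $G$.

The learner's output therefore distinguishes the identity from an unknown $u_z$. This is unstructured search, which requires $\Omega(2^{t/2})$ queries [BBBV97]. ∎

## References

- [AMG25] S. Austin, M. E. S. Morales, A. Gorshkov. Efficiently learning fermionic unitaries with few non-Gaussian gates. arXiv:2504.15356.
- [BBBV97] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
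- [BCWW26] J. Briët, D. Castro-Silva, M. Walter, F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.
- [BG17] S. Bravyi, D. Gosset. Complexity of quantum impurity problems. *Commun. Math. Phys.* 356, 2017.
- [BKS+18] D. W. Berry et al. Improved techniques for preparing eigenstates of fermionic Hamiltonians. *npj Quantum Inf.* 4, 2018.
- [BR04] A. Botero, B. Reznik. BCS-like modewise entanglement of fermion Gaussian states. *Phys. Lett. A* 331, 2004.
- [Bra05] S. Bravyi. Lagrangian representation for fermionic linear optics. *Quantum Inf. Comput.* 5, 2005.
- [CGM11] S. Chakraborty, D. García-Soriano, A. Matsliah. Efficient sample extractors for juntas with applications. ICALP 2011.
- [CZ26] A. Christensen, A. Zhao. Learning fermionic linear optics with Heisenberg scaling and physical operations. arXiv:2602.05058.
- [DLM+07] I. Diakonikolas et al. Testing for concise representations. FOCS 2007.
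- [DMN19] A. De, E. Mossel, J. Neeman. Is your function low-dimensional? COLT 2019.
- [GW09] R. Goodman, N. R. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.
- [HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Phys.* 16, 2020.
- [IOPTZ26] V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.
- [Iye25] V. Iyer. Mildly-interacting fermionic unitaries are efficiently learnable. arXiv:2504.11318.
- [LT26] A. Lowe, X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.
- [Mak02] Y. Makhlin. Nonlocal properties of two-qubit gates and mixed states, and the optimization of quantum computations. *Quantum Inf. Process.* 1, 2002.
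- [MH25] A. A. Mele, Y. Herasymenko. Efficient learning of quantum states prepared with few fermionic non-Gaussian gates. *PRX Quantum* 6, 2025.
- [ODMZ22] M. Oszmaniec, N. Dangniam, M. E. S. Morales, Z. Zimborás. Fermion sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states. *PRX Quantum* 3, 2022.
- [OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015.
- [WL26] M. West, M. Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050.
- [YPH+26] M. Yaghubi Rad et al. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.
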